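\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\def\bmu{\boldsymbol{\mu}}
\def\bnu{\boldsymbol{\nu}}
\newcommand\RR{\mathbb R}
\newcommand\cA{\mathcal A}
\newcommand\cD{\mathcal D}
\newcommand\cH{\mathcal H}
\newcommand\cM{\mathcal M}
\newcommand\cN{\mathcal N}
\newcommand\cS{\mathcal S}
\newcommand\cT{\mathcal T}
\newcommand\eps{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dv}{div}

\title{Price of Anarchy for Mean Field Games\\ with Coulomb and Riesz Repulsion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study mean field games in $\RR^d$ with a quadratic control cost, an arbitrary non-negative state cost, and a pair force in the drift, in the class of flows with bounded densities. Suppose the force is the repulsion $z/|z|^{s+1}$ with $0\le s<1$ or $d-1\le s<d$, which includes the Coulomb force in every dimension. We prove that in the stationary and time-periodic regimes the price of anarchy is at most a constant depending only on $d$ and $s$, whatever the strength of the force, the noise and the state cost. Over a finite horizon the same bound holds up to an additive energy term which does not depend on the horizon. For $s=0$ the best periodic constant is exactly $4$. No such constant exists for a nonzero continuous gradient force, or for a short range radial repulsion. This classifies the locally integrable power law repulsions on the line and in the plane. The main tool is a H\"older inequality for the Riesz fields of two unrelated densities.
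\end{abstract}

\section{\textbf{Introduction}}\label{sec:intro}

The price of anarchy \cite{KP} compares the worst equilibrium of a game with the social optimum. Its best known theorems are universal bounds. Selfish routing with affine latencies costs at most $4/3$ times the optimum, however large the network and the coefficients \cite{RoT}, and for polynomial latencies the bound depends only on the degree \cite{Ro03}. For mean field games \cite{HMC,LL}, inefficiency was observed numerically by Balandat and Tomlin \cite{BT}. Cardaliaguet and Rainer \cite{CR} estimated the gap between the two social costs for interactions through the cost, with constants depending on the data. Carmona, Graves and Tan \cite{CGT} defined the price of anarchy of a mean field game and computed it for scalar linear quadratic models. See \cite{BZ,CLSY} for other linear quadratic computations, and \cite{CDDL} for incentives which restore efficiency.

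The models of \cite{CGT} have a feature which static routing games lack: the population enters the \emph{dynamics} of each player. Proposition 7 of \cite{CGT} shows that the price of anarchy tends to infinity with the coefficient of the mean state in the drift. This raises the question of whether any interaction through the drift admits a universal bound.

In this report, we answer this question for pair forces, with quadratic control costs and bounded densities. In the periodic regime, the blow up found in \cite{CGT} turns out to be widespread: it occurs, for suitable state costs, for every nonzero continuous gradient force of polynomial growth, and for every short range radial repulsion. However, \emph{it does not occur for Coulomb repulsion}, whose price of anarchy is bounded by a constant depending only on the dimension. The same is true of the Riesz forces $z/|z|^{s+1}$ when $0\le s<1$ or $d-1\le s<d$, with a constant depending also on $s$, and for $s=0$ the best constant is $4$. Over a finite horizon, these bounds hold up to an additive term, which for $s>1$ is at most a constant times the initial interaction energy. To our knowledge, no bound uniform in the strength of a drift interaction and in the state cost was known before. Coulomb interactions appear in \cite{CCP}, as equilibrium dynamics of games with singular costs, and in \cite{CWW}, in the drift of a control problem.

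Our proof follows the smoothness scheme of \cite{Ro15}, in which a player of the equilibrium imitates the social optimum. In routing games, the cost of this imitation is estimated edge by edge by an elementary inequality. Here the imitator must cancel the force of the equilibrium population at places where that population may be absent. The forces are vectors and largely cancel each other, so no pointwise estimate is available. What is needed is Theorem \ref{th:field} below. In the Coulomb case, it says that Newtonian potentials $u$ and $v$ of bounded, integrable, non-negative densities $\Delta u$ and $\Delta v$ satisfy:
\begin{equation*}
\int|\nabla u|^2\Delta v\le C(d)\Big(\int|\nabla u|^2\Delta u\Big)^{2/3}\Big(\int|\nabla v|^2\Delta v\Big)^{1/3}.
\end{equation*}
For $0<s<1$, the inequality follows quickly from Prat's symmetrization estimate \cite{Prat,MPV}. For $s\ge d-1$, we combine the variational argument and maximum principle of Eiderman, Nazarov and Volberg \cite{ENV}, developed further in \cite{ReT,JNRT,DT}, with the suppressed kernels of Nazarov, Treil and Volberg. The closest result we know is the two-sided estimate of $\int|\nabla u|^2\Delta u$ by D\k{a}browski and Tolsa \cite{DT}. It assumes a growth bound on the measure, and has an additive error involving the growth constant. We need an inequality with neither, because that constant is not uniform over the games we consider.

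We work directly with infinitely many players. If the population has density $\mu_t$ at time $t\in[0,T]$, the state of a player using the control $\alpha$ evolves in $\RR^d$ according to:
\begin{equation}\label{eq:X}
dX_t=\big[\alpha_t+\kappa\,(K*\mu_t)(X_t)\big]dt+\sigma\,dW_t .
\end{equation}
Here $\kappa,\sigma>0$, and we set $\eps=\sigma^2/2$. A \emph{force} is a vector field $K=-\nabla\Gamma$, with $\Gamma$ even and locally integrable, which is the sum of an integrable function and a function bounded by $C(1+|z|)^p$ for some $p\ge0$. We identify densities with the measures they define.

We describe a feedback strategy by the law and the total drift which it produces. A \emph{flow} is a pair $\bnu=(\nu,\gamma)$ in which $(\nu_t)_{0\le t\le T}$ is a weakly continuous family of probability densities, bounded on $[0,T]\times\RR^d$ and with bounded second moments, and $\gamma$ is a Borel vector field such that:
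\begin{equation}\label{eq:FP}
\int_0^T\!\!\int|\gamma_t|^2d\nu_t\,dt<\infty,\qquad \partial_t\nu=\eps\Delta\nu-\dv(\gamma\nu)\quad\text{in the sense of distributions.}
\end{equation}
For forces which require $p>0$, we ask for bounded moments of every order.

\subsubsection*{\textbf{Cost Functionals}}
Let $V:[0,T]\times\RR^d\to[0,\infty)$ and $g:\RR^d\to[0,\infty)$ be Borel functions. No regularity or convexity is assumed. A player pays $\frac12|\alpha_t|^2+V(t,X_t)$ per unit of time, and $g(X_T)$ at the end. To follow the flow $\bnu=(\nu,\gamma)$ while the population follows $\bmu=(\mu,\beta)$, the player must use the feedback $\gamma_t-\kappa K*\mu_t$, and so pays:
\begin{equation*}
\cS(\bnu,\bmu)=\int_0^T\!\!\int\Big[\frac12|\gamma_t-\kappa K*\mu_t|^2+V\Big]d\nu_t\,dt+\int g\,d\nu_T .
\end{equation*}

\subsubsection*{\textbf{Social Cost}}
The social cost of a flow is $SC(\bmu)=\cS(\bmu,\bmu)$. We consider two regimes:
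\begin{itemize}\itemsep=-2pt
\item In the \emph{finite horizon} regime, which is that of \cite{CGT}, the admissible flows are those starting from a given density $\mu_0$.
\item In the \emph{periodic} regime, $g=0$ and the admissible flows are those with $\nu_T=\nu_0$. No initial law is prescribed, and $\cS$ is the long run cost per cycle. This regime contains all stationary flows.
\end{itemize}
Sections \ref{sub:MFG}--\ref{sub:PoA} complete the definitions. Section \ref{sec:main} contains the main result, Theorem \ref{th:main}, followed by the limiting cases which give the lower bounds. Section \ref{sec:conclusion} concludes, and Theorem \ref{th:field} is proved in Appendix \ref{app}.

\subsection{\textbf{Selfish Players: Mean Field Game Equilibria}}\label{sub:MFG}
An admissible flow $\bmu$ is an \emph{equilibrium} if:
\begin{equation}\label{eq:Nash}
SC(\bmu)\le\cS(\bnu,\bmu)\qquad\text{for every admissible flow }\bnu.
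\end{equation}
Let $\cN$ be the set of equilibria. Our upper bounds apply to every element of $\cN$, and uniqueness plays no role. We do not study existence for a given $V$. The equilibria used in our lower bounds are constructed explicitly.

\subsection{\textbf{Central Planner: Control of McKean-Vlasov Type}}
The planner moves the whole population, and attains:
\begin{equation*}
SC^{MKV}=\inf\{SC(\bnu):\ \bnu\text{ admissible}\}.
\end{equation*}

\subsection{\textbf{Price of Anarchy of a Force}}\label{sub:PoA}
As in \cite{CGT}, the price of anarchy of a game is $PoA=\sup_{\bmu\in\cN}SC(\bmu)/SC^{MKV}$. We define $\Pi(K)\in[1,\infty]$ as its worst case over the periodic games with force $K$. Precisely, $\Pi(K)$ is the least $C\ge1$ such that, in the periodic regime:
\begin{equation*}
SC(\bmu)\le C\cdot SC^{MKV}\qquad\text{for all }\kappa,\sigma,T>0,\text{ all }V\ge0,\text{ and all }\bmu\in\cN,
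\end{equation*}
with $\Pi(K)=\infty$ if there is no such $C$.

\section{\textbf{Price of Anarchy for Mean Field Games with Pair Forces}}\label{sec:main}

For $s<d$, the repulsive Riesz force and its potential are:
\begin{equation*}
K_s(z)=\frac{z}{|z|^{s+1}},\qquad \Gamma_s(z)=\frac{|z|^{1-s}}{s-1}\quad(s\ne1),\qquad \Gamma_1(z)=-\log|z| .
\end{equation*}
The Coulomb force is $K_{d-1}$, and $K_{-1}$ gives the linear drift $\kappa(x-\bar\mu_t)$, where $\bar\mu_t$ is the mean. Let $\cM$ be the set of non-negative functions in $L^1(\RR^d)\cap L^\infty(\RR^d)$. For $0\le s<d$ and $m\in\cM$, we write:
\begin{equation*}
Rm=K_s*m,\qquad A(m)=\int|Rm|^2dm,\qquad E(m)=\frac12\iint\Gamma_s(x-y)\,dm(x)\,dm(y).
\end{equation*}
The field $Rm$ is uniformly continuous, and $\|Rm\|_\infty\le C\|m\|_\infty^{s/d}\|m\|_1^{1-s/d}$. The energy $E$ is used only for densities with a finite first moment, for which it is finite.

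\subsection{\textbf{The Force Felt by the Population}}
We first show that any population, selfish or not, pays for the force which it exerts on itself, except to the extent that it releases energy by spreading out. Fix $K=K_s$ with $0\le s<d$. Set $\cD=0$ in the periodic regime, and in the finite horizon regime set:
\begin{equation}\label{eq:D}
\cD=\sup_\rho\Big(\kappa E(\mu_0)-\kappa E(\rho)-\frac12\int g\,d\rho\Big)_+ ,
\end{equation}
where $\rho$ ranges over the bounded probability densities with a finite second moment. Note that $\cD$ does not depend on $T$, $\sigma$ or $V$. If $s>1$, then $E\ge0$, so $\cD\le\kappa E(\mu_0)$ for every $g$. If $s\le1$, then $E(\rho)\ge-C(1+\int|x|d\rho)$, so $\cD$ is finite whenever $g$ grows at least quadratically.

For a flow $\bmu=(\mu,\beta)$, denote:
\begin{equation*}
\cA(\bmu)=\frac{\kappa^2}2\int_0^TA(\mu_t)\,dt,\qquad
\cH(\bmu)=\cA(\bmu)+\int_0^T\!\!\int\Big[\frac12|\beta_t|^2+V\Big]d\mu_t\,dt+\frac12\int g\,d\mu_T .
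\end{equation*}

\begin{lemma}\label{lem:energy}
Let $0\le s<d$. In both regimes, every admissible flow satisfies $\cH(\bmu)\le SC(\bmu)+\cD$.
\end{lemma}

\begin{proof}
After expanding the square in $SC(\bmu)$, it is enough to prove the energy inequality:
\begin{equation}\label{eq:energy}
E(\mu_T)-E(\mu_0)\le-\int_0^T\!\!\int\beta_t\cdot R\mu_t\,d\mu_t\,dt .
\end{equation}
Let $\chi_\delta$ be an even, compactly supported mollifier, and put $\rho_t=\chi_\delta*\mu_t$ and $j_t=\chi_\delta*(\beta_t\mu_t)$. Then $\partial_t\rho=\dv(\eps\nabla\rho-j)$. By (\ref{eq:FP}) and the moment bound, $t\mapsto\rho_t$ is absolutely continuous in $L^\infty\cap L^1((1+|x|)dx)$, on which $E$ is a continuous quadratic form. Since $\nabla(\Gamma_s*\rho_t)=-R\rho_t$, we have for almost every $t$:
\begin{equation*}
\frac{d}{dt}E(\rho_t)=\eps\int R\rho_t\cdot\nabla\rho_t\,dx-\int R\rho_t\cdot j_t\,dx .
\end{equation*}
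The Fourier transform of $\dv K_s$ is a positive multiple of $|\xi|^{s+1-d}$. Thus the first integral is a negative multiple of $\int|\xi|^{s+1-d}|\hat\rho_t|^2d\xi$, and:
\begin{equation*}
E(\rho_T)-E(\rho_0)\le-\int_0^T\!\!\int\beta_t\cdot(\chi_\delta*\chi_\delta*R\mu_t)\,d\mu_t\,dt .
\end{equation*}
Let $\delta\to0$. The left side converges because each $\Gamma_s*\mu_t$ is Lipschitz. The right side converges by dominated convergence, because the fields $R\mu_t$ are continuous and uniformly bounded. This gives (\ref{eq:energy}).
\end{proof}

\subsection{\textbf{The Force Felt by a Deviating Player}}
A deviating player with law $n$ in a population $m$ feels the mean square force $\int|Rm|^2dn$. The next result bounds it by the two quantities which Lemma \ref{lem:energy} controls.

\begin{theorem}\label{th:field}
Assume $0\le s<1$ or $d-1\le s<d$. There is a constant $\Lambda=\Lambda(d,s)$ such that for all $m,n\in\cM$:
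\begin{equation}\label{eq:field}
\int|Rm|^2dn\le\Lambda\,A(m)^{2/3}A(n)^{1/3}.
\end{equation}
When $s<1$, $\Lambda$ depends only on $s$.
\end{theorem}

The proof is in Appendix \ref{app}. It is essential that $\Lambda$ does not depend on any norm of $m$ or $n$.

\subsection{\textbf{Theoretical Results}}
We call $K$ a \emph{short range repulsion} if $K(z)=\varphi(|z|)z$ with $\varphi\ge0$ and $0<\int(1+|z|)|K(z)|dz<\infty$. The screened Coulomb force is an example.

\begin{theorem}\label{th:main}
Consider the games of section \ref{sec:intro}.
\begin{enumerate}
\item[(i)] Let $K=K_s$, with $0\le s<1$ or $d-1\le s<d$. There is a constant $C=C(d,s)$, depending only on $s$ when $s<1$, such that in both regimes every equilibrium satisfies:
\begin{equation}\label{eq:main}
SC(\bmu)\le C\,\big(SC^{MKV}+\cD\big).
\end{equation}
Here $\cD=0$ in the periodic regime, so that $\Pi(K_s)\le C$, and $\cD$ is given by (\ref{eq:D}) in the finite horizon regime.
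\item[(ii)] For $s=0$ one can take $C=4$, and $\Pi(K_0)=4$ in every dimension.
\item[(iii)] If $K$ is a nonzero continuous force, or a short range repulsion, then $\Pi(K)=\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
We prove the upper bounds here. The lower bounds are Propositions \ref{prop:four}--\ref{prop:short} below.

We may assume $\cD<\infty$. Let $\bmu\in\cN$, let $\bnu=(\nu,\gamma)$ be admissible with $SC(\bnu)<\infty$, and put:
\begin{equation*}
x=SC(\bmu)+\cD,\qquad y=SC(\bnu)+\cD .
\end{equation*}
The fields $R\mu_t$ are uniformly bounded, so $\cS(\bnu,\bmu)<\infty$, and $x<\infty$ by (\ref{eq:Nash}).

\textbf{Case 1:} Let $s$ be as in (i). We use $\frac12|\gamma-\kappa R\mu|^2\le|\gamma|^2+\kappa^2|R\mu|^2$, then Theorem \ref{th:field} at each time, then H\"older's inequality in time, to get:
\begin{equation*}
\cS(\bnu,\bmu)\le2\cH(\bnu)+\kappa^2\int_0^T\!\!\int|R\mu_t|^2d\nu_t\,dt\le2\cH(\bnu)+2\Lambda\,\cA(\bmu)^{2/3}\cA(\bnu)^{1/3}.
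\end{equation*}
By Lemma \ref{lem:energy}, $\cA(\bmu)\le x$ and $\cA(\bnu)\le\cH(\bnu)\le y$. Also $\cD\le y$. Hence (\ref{eq:Nash}) and Young's inequality give:
\begin{equation}\label{eq:smooth}
x\le3y+2\Lambda x^{2/3}y^{1/3}\le3y+\frac23x+\frac83\Lambda^3y .
\end{equation}
Thus $x\le(9+8\Lambda^3)y$. Taking the infimum over $\bnu$ proves (\ref{eq:main}).

\textbf{Case 2:} Let $s=0$. Then $|R\mu_t|\le1$, and $A(\nu_t)\ge1/3$ by (\ref{eq:third}) in the appendix. Therefore:
\begin{equation*}
\frac12|\gamma_t-\kappa R\mu_t|^2\le2|\gamma_t|^2+\frac23\kappa^2\le4\Big[\frac12|\gamma_t|^2+\frac{\kappa^2}2A(\nu_t)\Big].
\end{equation*}
It follows that $SC(\bmu)\le\cS(\bnu,\bmu)\le4\cH(\bnu)\le4y$.
\end{proof}

Since $K_s$ is continuous for $s<0$, we obtain a necessary and sufficient condition in low dimension.

\begin{corollary}\label{cor:iff}
Let $d\in\{1,2\}$ and $s<d$. Then $\Pi(K_s)<\infty$ if and only if $s\ge0$.
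\end{corollary}

\begin{corollary}
For the Coulomb force in dimension $d\ge3$, every finite horizon equilibrium satisfies $SC(\bmu)\le C(d)\big(SC^{MKV}+\kappa E(\mu_0)\big)$, for all $\kappa,\sigma,T>0$ and all $V,g\ge0$.
\end{corollary}

\begin{remark}
The proof uses (\ref{eq:Nash}) only for the flow $\bnu$ under comparison. So (\ref{eq:main}) also holds when the players and the planner are restricted to a common subclass of flows, such as the stationary ones.
\end{remark}

\begin{remark}
One may add to $V$ a congestion cost $\sum_{j=1}^Jc_j(t,x)\mu_t(x)^j$ with bounded $c_j\ge0$, and include it in $\cH$. By H\"older's inequality, this adds at most $\sum_jx^{j/(j+1)}y^{1/(j+1)}$ to the bounds in (\ref{eq:smooth}). Thus (\ref{eq:main}) persists, with a constant $C(d,s,J)$.
\end{remark}

\subsection{\textbf{Limiting Cases}}
We now prove the lower bounds, in the periodic regime. We take $\kappa=1$ and let $\eps\to0$. After a change of time scale, this is the same as letting $\kappa\to\infty$ with $\sigma$ fixed.

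A \emph{profile} of order $k\ge2$ is a smooth positive probability density which equals $c\exp(-c'|y|^k)$ outside a ball. A \emph{bump} is a probability density which is the square of a function in $C_c^\infty(\RR^d)$. The next lemma makes a moving profile into an equilibrium.

\begin{lemma}\label{lem:inverse}
Let $K$ be a force with growth exponent $p$, let $m$ be a profile of order $k>p+1$, and let $a:\RR\to\RR^d$ be smooth and $T$-periodic. Put $b=K*m$, $q=\Delta\log m+\frac12|\nabla\log m|^2$, and:
\begin{equation*}
Q(t,y)=\ddot a_t\cdot y-\frac12|\dot a_t-b(y)|^2-\eps\dv b(y)+\eps^2q(y),\qquad \lambda_t=-\min_yQ(t,y).
\end{equation*}
Then for the cost $V(t,x)=\lambda_t+Q(t,x-a_t)\ge0$, the flow:
\begin{equation*}
\mu_t(x)=m(x-a_t),\qquad \beta_t(x)=\dot a_t+\eps\nabla\log m(x-a_t),
\end{equation*}
is a periodic equilibrium, and $SC(\bmu)=\int_0^T\lambda_t\,dt$.
\end{lemma}

\begin{proof}
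The field $b$ and its derivatives are $O((1+|y|)^p)$, while $q$ grows like $|y|^{2k-2}$. Hence $Q\ge c|y|^{2k-2}-C$, and $\lambda$ is finite and continuous. Clearly $\bmu$ satisfies (\ref{eq:FP}). Write $b=-\nabla w$ and $y=x-a_t$, and define:
\begin{equation*}
u(t,x)=-\dot a_t\cdot y-\eps\log m(y)-w(y).
\end{equation*}
With $\zeta=\eps\nabla\log m-b$, we have $-\nabla u=\dot a+\zeta=\beta-b$ and $-\partial_tu=\ddot a\cdot y-|\dot a|^2-\dot a\cdot\zeta$. Substituting these gives:
\begin{equation}\label{eq:HJB}
-\partial_tu-\eps\Delta u+\frac12|\nabla u|^2-b\cdot\nabla u=Q .
\end{equation}
Let $\bnu=(\nu,\gamma)$ be periodic with $\cS(\bnu,\bmu)<\infty$. By the growth of $V$, the function $|x|^{2k-2}$ is integrable for $d\nu_t\,dt$. We may therefore test (\ref{eq:FP}) against $u$ times a cutoff at scale $L$, and let $L\to\infty$. This gives $\int_0^T\!\int(\partial_tu+\eps\Delta u+\gamma\cdot\nabla u)\,d\nu_t\,dt=0$. Together with (\ref{eq:HJB}), we obtain:
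\begin{equation*}
\cS(\bnu,\bmu)=\int_0^T\lambda_t\,dt+\frac12\int_0^T\!\!\int|\gamma_t-\beta_t|^2d\nu_t\,dt,
\end{equation*}
which is smallest for $\bnu=\bmu$.
\end{proof}

The planner will move a bump $n$ along a smooth $T$-periodic path $c_t$. That is, $\nu_t=n(\cdot-c_t)$, and $\gamma_t=\dot c_t+\eps\nabla\log\nu_t$ where $\nu_t>0$. Since $\int|\nabla\log n|^2dn<\infty$, this is a flow. Its social cost per unit of time is:
\begin{equation}\label{eq:rate}
\int\Big[\frac12\big|\dot c_t+\eps\nabla\log n(y)-K*n(y)\big|^2+\lambda_t+Q(t,y+c_t-a_t)\Big]dn(y).
\end{equation}

\begin{proposition}\label{prop:four}
In every dimension, $\Pi(K_0)\ge4$.
\end{proposition}

\begin{proof}
The equilibrium travels at speed $1/3$, and the planner's population travels far behind it. Let $m$ be the standard Gaussian density, $n$ a bump, $\ell>0$, and $T=2L+2$. We require:
\begin{equation*}
\dot a_t=e/3,\qquad c_t=a_t-\ell e,
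\end{equation*}
with $e=e_1$ for $t\in[0,L]$, and $e=-e_1$ for $t\in[L+1,2L+1]$. On the two remaining unit intervals, we interpolate $\dot a$ and $c-a$ smoothly and independently of $L$, with $\dot a_{t+L+1}=-\dot a_t$ so that $a$ is periodic. The contributions of these two intervals to the social costs do not depend on $L$. Letting $L\to\infty$, we see that $\Pi(K_0)$ is at least the ratio of $\lambda_t$ to (\ref{eq:rate}), each averaged over the two long intervals.

The field $b=Rm$ satisfies $|b|\le1$, and $b(y-\ell e)\to-e$ as $\ell\to\infty$. Also, $\dv b$ is bounded and $q$ is bounded below. Hence, on the long intervals:
\begin{equation*}
\lim_{\eps\to0}\lambda_t=\sup_y\frac12|e/3-b(y)|^2=\frac89 .
\end{equation*}
Since $\int Rn\,dn=0$, the limit of (\ref{eq:rate}) as $\eps\to0$ is:
\begin{equation*}
\frac1{18}+\frac12A(n)+\frac89-\frac12\int|e/3-b(y-\ell e)|^2dn(y)\ \xrightarrow[\ell\to\infty]{}\ \frac1{18}+\frac12A(n).
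\end{equation*}
Finally, we contract $n$ toward the first coordinate axis. By dominated convergence, $A(n)$ tends to $\iiint\operatorname{sgn}(x_1-y_1)\operatorname{sgn}(x_1-z_1)\,dn(x)\,dn(y)\,dn(z)=1/3$. Therefore $\Pi(K_0)\ge\frac89\big/\frac29=4$.
\end{proof}

\begin{proposition}\label{prop:cont}
If $K$ is a nonzero continuous force, then $\Pi(K)=\infty$.
\end{proposition}

\begin{proof}
Take $a=0$ and a profile $m$ of order $k=9p+2$, concentrated enough that $b(y_0)\ne0$ for some $y_0$. The functions $Q$ and $V$ and the number $\lambda$ do not depend on time, and $\liminf_{\eps\to0}\lambda\ge\frac12|b(y_0)|^2>0$.

Let $y_\eps$ minimize $Q$, so that $V(y_\eps)=0$, and put $r=1+|y_\eps|$. For small $\eps$ we have $Q(y_\eps)<0$, which implies $\eps^2r^{2k-2}\le Cr^{2p}$. Hence $r\le C\eps^{-1/(8p+1)}$, and on the ball $B(y_\eps,1)$:
\begin{equation*}
|\nabla V|\le C(\eps^2r^{2k-2}+r^{2p})\le Cr^{2p}\le C\eps^{-1/4}.
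\end{equation*}
Let the planner hold at $y_\eps$ a fixed bump rescaled to have radius $\sqrt\eps$. Then (\ref{eq:rate}) is at most:
\begin{equation*}
C\eps+\sup_{|z|\le2\sqrt\eps}|K(z)|^2+C\eps^{1/4}.
\end{equation*}
Since $K$ is odd and continuous, $K(0)=0$, and this bound tends to $0$.
\end{proof}

\begin{proposition}\label{prop:short}
If $K$ is a short range repulsion, then $\Pi(K)=\infty$.
\end{proposition}

\begin{proof}
First let $K$ be any force with $p=0$ and $\Pi(K)<\infty$. Take $a=c=0$, a profile $m$ and a bump $n$. As $\eps\to0$, we have $\lambda\to\frac12\|K*m\|_\infty^2$, and (\ref{eq:rate}) gives:
\begin{equation}\label{eq:static}
\|K*m\|_\infty^2\le\Pi(K)\int\Big[|K*n|^2+\|K*m\|_\infty^2-|K*m|^2\Big]dn .
\end{equation}
Now suppose this $K$ is a short range repulsion. Apply (\ref{eq:static}) to $m_L=L^{-d}m(\cdot/L)$ and $n_L=L^{-d}n(\cdot/L)$. Uniformly in $y$:
\begin{equation*}
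L^{d+1}(K*m_L)(Ly)=L\int K(z)\big[m(y-z/L)-m(y)\big]dz\ \xrightarrow[L\to\infty]{}\ -\Big(\frac1d\int|z||K(z)|dz\Big)\nabla m(y),
\end{equation*}
and likewise for $n$. Thus:
\begin{equation}\label{eq:local}
\|\nabla m\|_\infty^2\le\Pi(K)\int\Big[|\nabla n|^2+\|\nabla m\|_\infty^2-|\nabla m|^2\Big]dn .
\end{equation}
Fix $\delta>0$. Let $S$ be a smooth, odd, periodic function with $\max|S'|=1$, such that $|S'|^2$ has mean at least $1-\delta$. Let $\chi\in C_c^\infty(\RR^d)$ be even, with $0\le\chi\le1$ and $\chi=1$ on $\supp n$. Let $m$ be the standard Gaussian density plus $\eta\,\chi(y)S(Ny_1)$, where $\eta>0$ is so small that $m$ is a profile for every $N$. Dividing (\ref{eq:local}) by $\eta^2N^2$ and letting $N\to\infty$ gives $1\le\Pi(K)\,\delta$. This is a contradiction for small $\delta$.
\end{proof}

\begin{remark}\label{rem:three}
For the Coulomb force, (\ref{eq:static}) gives $\Pi(K_{d-1})\ge3$. Indeed, a radial density $m$ has $|Rm(y)|=m(B(0,|y|))/|y|^{d-1}$. Let $m$ be $\delta$ times the Gaussian plus $1-\delta$ times a radial bump in $\{1-\delta<|y|<1\}$, and let $n$ be a radial bump in $\{1<|y|<1+\delta\}$. Then $A(n)\le1/3$, and as $\delta\to0$, both $\|Rm\|_\infty$ and $\int|Rm|^2dn$ tend to $1$.
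\end{remark}

\section{\textbf{Conclusion}}\label{sec:conclusion}
A strong interaction through the drift need not make selfish behavior arbitrarily costly. For quadratic control costs and bounded densities, the periodic price of anarchy under Coulomb repulsion is bounded in terms of the dimension alone, and its worst case on the line is exactly $4$. A similar bound holds for Riesz repulsions with $0\le s<1$ or $d-1\le s<d$, and over a finite horizon up to the term $\cD$ (Theorem \ref{th:main}). Both the singularity and the long range matter: smoothing the Coulomb force at the origin, or screening it at infinity, destroys the bound (Propositions \ref{prop:cont} and \ref{prop:short}).

The classification of locally integrable power law repulsions is complete for $d\le2$ (Corollary \ref{cor:iff}). For $d\ge3$ we have not settled the exponents $1\le s<d-1$, for which our proof of the maximum principle in Lemma \ref{lem:max} does not apply. We also do not know the best Coulomb constant for $d\ge2$, which is at least $3$ by Remark \ref{rem:three}.

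\appendix
\section{\textbf{Proving the H\"older Inequality for Riesz Fields}}\label{app}

We write $K=K_s$. To prove Theorem \ref{th:field}, it is enough to show that for compactly supported $m,n\in\cM$:
\begin{equation}\label{eq:additive}
\int|Rm|^2dn\le C\big(A(m)+A(n)\big).
\end{equation}
Indeed, $R(m1_{B(0,L)})\to Rm$ uniformly as $L\to\infty$, so (\ref{eq:additive}) extends to $\cM$. Replacing $m$ by $\tau m$ then gives $\int|Rm|^2dn\le C(\tau A(m)+\tau^{-2}A(n))$, and the infimum over $\tau>0$ gives (\ref{eq:field}) with $\Lambda=2C$.

\subsection*{\textbf{The Case $0\le s<1$}}
By Fubini's theorem, $A(m)=\frac13\iiint p_s\,dm\,dm\,dm$, where:
\begin{equation*}
p_s(x,y,z)=K(x-y)\cdot K(x-z)+K(y-x)\cdot K(y-z)+K(z-x)\cdot K(z-y).
\end{equation*}
For $s=0$, this is the sum of the cosines of the angles of a triangle, which is at least $1$. Hence:
\begin{equation}\label{eq:third}
A(m)\ge\|m\|_1^3/3,
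\end{equation}
and since $|Rm|\le\|m\|_1$, inequality (\ref{eq:field}) holds with $\Lambda=3$.

For $0<s<1$, Prat \cite{Prat} (see \cite[Lemma 2.1]{MPV}) proved that for three distinct points:
\begin{equation*}
(2-2^s)L^{-2s}\le p_s(x,y,z)\le2^{1+s}L^{-2s},
\end{equation*}
where $L$ is the longest side of the triangle. So $p_s$ is comparable to $\Sigma^{-s}$, with constants depending only on $s$, where $\Sigma=|x-y|^2+|y-z|^2+|z-x|^2$. Now $|x-w|^2+|y-w|^2+|z-w|^2=3|w-\frac{x+y+z}3|^2+\frac\Sigma3$. A Gaussian integration therefore gives, for some $c=c(d,s)>0$:
\begin{equation*}
\iiint\Sigma^{-s}\,dm\,dm\,dm=c\int_0^\infty\!\!\int_{\RR^d}t^{s-1+d/2}\big(e^{-t|\cdot|^2}*m\big)^3(w)\,dw\,dt .
\end{equation*}
From $(a+b)^3\le4(a^3+b^3)$, we deduce $A(m+n)\le C(s)(A(m)+A(n))$. Writing $Rm=R(m+n)-Rn$ gives $\int|Rm|^2dn\le2A(m+n)+2A(n)$, and (\ref{eq:additive}) follows with $C$ depending only on $s$.

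\subsection*{\textbf{The Case $d-1\le s<d$: Preliminaries}}
We may now assume $d\ge2$. We write $\lesssim$ for inequalities whose constants depend only on $d$ and $s$. All densities below are bounded and compactly supported, so their fields are continuous and vanish at infinity. For a bounded vector field $f$ and $r>0$, denote:
\begin{equation*}
R\cdot(f\rho)(x)=\int K(x-y)\cdot f(y)\,d\rho(y),\qquad R_r\rho(x)=\int_{|x-y|>r}K(x-y)\,d\rho(y).
\end{equation*}
We use three known results about such a density $\omega$. The first two are due to Nazarov, Treil and Volberg.
\begin{enumerate}
\item[(A)] (See \cite[Theorem 2.4]{ReT}, \cite[Section 5.1]{DT} and \cite[Chapter 5]{Tolsa}.) Let $\Phi:\RR^d\to[0,\infty)$ be $1$-Lipschitz, and define the suppressed kernel:
\begin{equation*}
K_\Phi(x,y)=\frac{x-y}{\big(|x-y|^2+\Phi(x)\Phi(y)\big)^{(s+1)/2}} .
\end{equation*}
Suppose $\omega(B(x,r))\le c_0r^s$ and $|R_r\omega(x)|\le c_0$ for all $x$ and all $r>0$ with $r\ge\Phi(x)$. Then the operator with kernel $K_\Phi$ is bounded on $L^2(\omega)$, with norm at most $C(c_0,d,s)$.
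\item[(B)] (See \cite{NTV} and \cite[Chapter 2]{Tolsa}.) Suppose $\omega(B(x,r))\le c_0r^s$ for all $x$ and $r>0$, and $F\mapsto R(F\omega)$ has norm at most $c_0$ on $L^2(\omega)$. Then every finite measure $\eta$ satisfies $\omega(\sup_r|R_r\eta|>1)\le C(c_0,d,s)\,\eta(\RR^d)$.
\item[(C)] (A consequence of the Besicovitch covering theorem.) The centered maximal function $MF(y)=\sup_r\omega(B(y,r))^{-1}\int_{B(y,r)}|F|d\omega$ satisfies $\omega(MF>t)\le C(d)\,t^{-1}\int|F|d\omega$.
\end{enumerate}

Define $G(\xi)=h(|\xi|-1)$ for $\xi\in\RR^d$, where $h(r)=0$ for $r\le0$, $h(r)=r^2/2$ for $0\le r\le1$, and $h(r)=r-1/2$ for $r\ge1$. Then $G$ is convex and $C^1$, and:
\begin{equation}\label{eq:G}
|\xi|-\frac32\le G(\xi)\le(|\xi|-1)_+,\qquad |\nabla G|^2\le2G .
\end{equation}
The next two lemmas adapt the argument of \cite{ENV} to this function, which ignores fields smaller than $1$.

\begin{lemma}\label{lem:max}
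Let $U=G(R\rho)-R\cdot(f\rho)$, with $f$ bounded. If $U\le1$ on $\supp\rho$, then $U\le1$ on $\RR^d$.
\end{lemma}

\begin{proof}
For each $r>0$ there is a rotation invariant probability measure $P_r$ on $\{|z|\ge r\}$ such that:
\begin{equation}\label{eq:mean}
K(x)=\int K(x+z)\,P_r(dz),\qquad |x|>r .
\end{equation}
If $s=d-1$, then $K$ is harmonic away from $0$, and $P_r$ is uniform on the sphere of radius $r$. Otherwise, put $\theta=d+1-s\in(1,2)$, and let $P_r$ have density proportional to $(|z|^2-r^2)^{-\theta/2}|z|^{-d}$ on $\{|z|>r\}$. M.~Riesz's identity \cite[Chapter I, \S6]{Landkof} states that $(|\cdot|^{\theta-d}*P_r)(x)=|x|^{\theta-d}$ for $|x|>r$. The density of $P_r$ is locally bounded on this open set, so we may differentiate there, which gives (\ref{eq:mean}).

The function $U$ is continuous and vanishes at infinity. Suppose $\max U>1$, and let $x_0$ be a maximizer of largest norm. Then $x_0\notin\supp\rho$. Take $0<r<\operatorname{dist}(x_0,\supp\rho)$. By (\ref{eq:mean}), the values of $R\rho$ and $R\cdot(f\rho)$ at $x_0$ equal their $P_r$-averages around $x_0$. By Jensen's inequality, $U(x_0)\le\int U(x_0+z)P_r(dz)$. So every point of $x_0+\supp P_r$ is a maximizer. Some of these have larger norm than $x_0$, which is a contradiction.
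\end{proof}

For compactly supported $m\in\cM$, denote:
\begin{equation*}
e(m)=\int(|Rm|-1)_+\,dm .
\end{equation*}

\begin{lemma}\label{lem:var}
There are a density $\rho$ with $0\le\rho\le m$ and a bounded vector field $f$ such that:
\begin{equation}\label{eq:var}
\|m-\rho\|_1\le e(m),\qquad \int|f|^2d\rho\le2e(m),\qquad |R\rho|\le\frac52+R\cdot(f\rho)\quad\text{on }\RR^d .
\end{equation}
\end{lemma}

\begin{proof}
Consider $J(\rho)=\int G(R\rho)\,d\rho+\int(m-\rho)\,dx$ on the set $\{0\le\rho\le m\}$, which is weak-$*$ compact in $L^\infty$. Along a weak-$*$ convergent sequence, the fields converge pointwise and boundedly, so $J$ converges. Hence $J$ has a minimizer $\rho$. Put $f=\nabla G(R\rho)$. Since $J(\rho)\le J(m)\le e(m)$, the first two claims follow from (\ref{eq:G}).

For a Borel set $H$, compare $\rho$ with $(1-\tau1_H)\rho$ as $\tau\downarrow0$. Since $K$ is odd, we get:
\begin{equation*}
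0\le\rho(H)-\int_HG(R\rho)\,d\rho-\int f\cdot R(1_H\rho)\,d\rho=\int_H(1-U)\,d\rho,
\end{equation*}
where $U=G(R\rho)-R\cdot(f\rho)$. Thus $U\le1$ holds $\rho$-almost everywhere, hence on $\supp\rho$ by continuity, and hence on $\RR^d$ by Lemma \ref{lem:max}. The last claim now follows from (\ref{eq:G}).
\end{proof}

Let $N_\rho(x,r)$ be the Lebesgue average of $|R\rho|$ over $B(x,r)$, and let $K^r(z)$ be the Lebesgue average of $K$ over $B(z,r)$. The function $N_\rho$ is continuous, and:
\begin{equation}\label{eq:Kr}
N_\rho(x,r)\lesssim\frac{\|\rho\|_1}{r^{s}},\qquad |K^r(z)|\lesssim\frac1{(r+|z|)^{s}},\qquad |K^r(z)-K(z)|\lesssim\frac{r}{|z|^{s+1}}\quad\text{for }|z|\ge r .
\end{equation}

\begin{lemma}\label{lem:growth}
If $r>0$ and $N_\rho(x,r')\le4$ for all $r'\ge r$, then $\rho(B(x,r))\lesssim r^s$ and $|R_r\rho(x)|\lesssim1$.
\end{lemma}

\begin{proof}
We use a standard reproducing formula, as in \cite{Prat,ENV}. Fix $\psi\in C_c^\infty(\RR^d)$ with $\psi\ge1_{B(0,1)}$. Let $\Psi=c\nabla\psi$ if $s=d-1$, and $\Psi=c\nabla(|\cdot|^{s+1-2d}*\psi)$ otherwise. Then $|\Psi(z)|\lesssim(1+|z|)^{s-2d}$. The Fourier transforms of $K$ and $\Psi$ are multiples of $\xi|\xi|^{s-d-1}$ and $\xi|\xi|^{d-1-s}\hat\psi$. So for a suitable $c$, we have $\psi(y)=\int K(y-z)\cdot\Psi(z)\,dz$. Therefore:
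\begin{equation*}
\rho(B(x,r))\le\int\psi\Big(\frac{y-x}r\Big)d\rho(y)=-r^s\!\int\Psi(z)\cdot R\rho(x+rz)\,dz\lesssim r^s\sum_{j\ge0}2^{-j(d-s)}N_\rho(x,2^jr)\lesssim r^s .
\end{equation*}
The same bound holds for every larger radius. Since $|K^r*\rho(x)|\le N_\rho(x,r)\le4$, we deduce from (\ref{eq:Kr}) that:
\begin{equation*}
|R_r\rho(x)|\lesssim1+\int\frac{r}{(r+|x-y|)^{s+1}}\,d\rho(y)\lesssim1 .\qedhere
\end{equation*}
\end{proof}

\subsection*{\textbf{The Case $d-1\le s<d$: Proof of (\ref{eq:additive})}}
We will show that for compactly supported $m,n\in\cM$:
\begin{equation}\label{eq:level}
n\big(|Rm|>5\big)\lesssim e(m)+e(n).
\end{equation}
This is enough. Applied to $m/t$ and $n/t$, it gives for every $t>0$:
\begin{equation*}
t\,n\big(|Rm|>5t\big)\lesssim\int(|Rm|-t)_+\,dm+\int(|Rn|-t)_+\,dn,
\end{equation*}
and integrating over $t\in(0,\infty)$ yields (\ref{eq:additive}).

\medskip
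\textbf{Step 1:} We build one suppressed operator for both densities. Let $(\rho_1,f_1)$ and $(\rho_2,f_2)$ be given by Lemma \ref{lem:var} for $m$ and $n$, respectively. Put $\omega=\rho_1+\rho_2$ and $F_i=f_i\rho_i/\omega$, with $F_i=0$ where $\omega=0$. By (\ref{eq:var}):
\begin{equation}\label{eq:F}
\int\big(|F_1|^2+|F_2|^2\big)d\omega\le2\big(e(m)+e(n)\big).
\end{equation}
Define, with $\sup\emptyset=0$:
\begin{equation*}
r_i(x)=\sup\{r>0:N_{\rho_i}(x,r)>4\},\qquad \Phi(y)=\sup_{i\in\{1,2\},\ x\in\RR^d}\big(r_i(x)-|x-y|\big)_+ .
\end{equation*}
By (\ref{eq:Kr}), the functions $r_i$ are bounded. So $\Phi$ is finite and $1$-Lipschitz, and $\Phi\ge r_i$. By continuity, $N_{\rho_i}(y,r)\le4$ for all $r>0$ with $r\ge r_i(y)$. Lemma \ref{lem:growth} then gives:
\begin{equation}\label{eq:growth}
\omega(B(y,r))\lesssim r^s\quad\text{and}\quad|R_r\omega(y)|\lesssim1,\qquad\text{for all }y\text{ and all }r>0\text{ with }r\ge\Phi(y).
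\end{equation}
By (A), the operator $\cT F(z)=\int K_\Phi(z,w)\cdot F(w)\,d\omega(w)$ has norm $\lesssim1$ from $L^2(\omega;\RR^d)$ to $L^2(\omega)$.

\medskip
\textbf{Step 2:} We show, by an argument of Cotlar type, that:
\begin{equation}\label{eq:bad}
\omega(\Phi>0)\lesssim e(m)+e(n).
\end{equation}
Let $y\in\supp\omega$ with $\Phi(y)>0$. Choose $i$ and $x$ such that $r:=r_i(x)$ satisfies $r-|x-y|\ge\Phi(y)/2$. Then $|x-y|<r$ and $\Phi(y)\le2r$. Write $F=F_i$. By continuity, $N_{\rho_i}(x,r)=4$. Averaging the last inequality in (\ref{eq:var}) over $B(x,r)$ therefore gives:
\begin{equation}\label{eq:large}
1\le\int K^r(x-w)\cdot F(w)\,d\omega(w).
\end{equation}

For $j\ge1$, let $B_j=B(y,4^jr)$ and $\theta_j=\omega(B_j)/(4^jr)^s$. We have $\theta_1>0$, and $\theta_j\lesssim1$ by (\ref{eq:growth}). So there is a first index $k\ge1$ with $\theta_{k+1}\le2\theta_k$. For this index, $\omega(B_{k+1})\lesssim\omega(B_k)$ and $\sum_{j=1}^{k+1}\theta_j\le4\theta_k\lesssim1$. By (\ref{eq:Kr}), the part of (\ref{eq:large}) near $y$ satisfies:
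\begin{equation}\label{eq:near}
\int_{B_{k+1}}|K^r(x-w)||F(w)|\,d\omega(w)\lesssim\sum_{j=1}^{k+1}\frac1{(4^jr)^{s}}\int_{B_j}|F|\,d\omega\lesssim MF(y).
\end{equation}
For the remaining part, put $\ell=4^kr$, and let $z\in B_k$ and $w\notin B_{k+1}$. Then $\Phi(z)\le2\ell$ and $\Phi(w)\le2|y-w|$, so that:
\begin{equation*}
|K(z-w)-K_\Phi(z,w)|\lesssim\frac{\Phi(z)\Phi(w)}{|z-w|^{s+2}}\lesssim\frac{\ell}{|y-w|^{s+1}} .
\end{equation*}
The same final bound holds for $|K(x-w)-K(z-w)|$, and by (\ref{eq:Kr}) for $|K^r(x-w)-K(x-w)|$. Hence:
\begin{equation}\label{eq:far}
\int_{\RR^d\setminus B_{k+1}}|K^r(x-w)-K_\Phi(z,w)||F(w)|\,d\omega(w)\lesssim\sum_{j>k}4^{k-j}\theta_j\,MF(y)\lesssim MF(y).
\end{equation}
Combining (\ref{eq:large})--(\ref{eq:far}), we have for every $z\in B_k$:
\begin{equation*}
1\lesssim MF(y)+|\cT F(z)|+|\cT(F1_{B_{k+1}})(z)| .
\end{equation*}
We square this and average over $z\in B_k$ with respect to $\omega$. By Step 1 and $\omega(B_{k+1})\lesssim\omega(B_k)$, the last term contributes at most a constant times $M(|F|^2)(y)$. Thus:
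\begin{equation*}
1\lesssim M\Big(\sum_{i=1}^2\big(|F_i|^2+|\cT F_i|^2\big)\Big)(y).
\end{equation*}
Now (\ref{eq:bad}) follows from (C), the boundedness of $\cT$, and (\ref{eq:F}).

\medskip
\textbf{Step 3:} We conclude. Let $Z=\{\Phi=0\}$ and $\omega_Z=1_Z\omega$. If $y\in Z$, then $N_{\rho_1}(y,r)\le4$ for all $r>0$, so $|R\rho_1(y)|\le4$. With $\eta=m-\rho_1$, it follows that:
\begin{equation}\label{eq:split}
\{|Rm|>5\}\subset\{\Phi>0\}\cup\big(Z\cap\{|R\eta|>1\}\big).
\end{equation}
By (\ref{eq:growth}), $\omega_Z(B(y,r))\lesssim r^s$ for all balls centered on $Z$, and hence for all balls. On $Z\times Z$ we have $K_\Phi(x,y)=K(x-y)$, so $F\mapsto R(F\omega_Z)$ has norm $\lesssim1$ on $L^2(\omega_Z)$. Since $|R\eta|\le\sup_r|R_r\eta|$, result (B) gives $\omega_Z(|R\eta|>1)\lesssim\|\eta\|_1\le e(m)$. Finally, $n\le(n-\rho_2)+\omega$. Therefore (\ref{eq:split}), (\ref{eq:var}) and (\ref{eq:bad}) give:
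\begin{equation*}
n\big(|Rm|>5\big)\le\|n-\rho_2\|_1+\omega(\Phi>0)+\omega_Z\big(|R\eta|>1\big)\lesssim e(m)+e(n).
\end{equation*}
This is (\ref{eq:level}), and the proof of Theorem \ref{th:field} is complete.\qed

\end{document}
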